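# On the Exponential Cost of Expected Predictions without a Shared Vtree

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected prediction of a regression circuit under a probabilistic circuit takes polynomial time when the two share a vtree. Khosravi et al. (2019), who proved this, also showed that the task becomes hard if the vtrees differ or if a sigmoid is applied. We determine how hard, measured by the size of the smallest nonnegative circuit that answers the query. With $m$ missing features and unrelated vtrees, the worst-case cost is $2^{m/2}$ for regression and $2^{3m/4}$ for classification, up to an arbitrarily small change in the exponent. With $r$ vtrees the exponents are $1-2^{1-r}$ and $1-2^{-r}$, so a sigmoid costs exactly as much as one more vtree. The upper bounds are algorithms. The lower bounds are unconditional, hold for models of linear size, and survive approximation within a factor $2^m$. Finally, we show that subtraction beats the regression bound from three vtrees on. For two vtrees, it does so if the matrix multiplication exponent is below $9/4$.

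## 1 Introduction

A trained regressor or classifier often has to act on an input in which some features were never recorded. If a generative model of the features is available, the natural output is the *expected prediction*, the average of the predictor over all completions of the input [2]. The same quantity is used to explain predictions [3] and to compare sub-populations [1].

Khosravi et al. [1] showed that this average, and every higher moment, is tractable for a regression circuit and a probabilistic circuit that split the features according to the same *vtree*. They also showed that the task is #P-hard for different vtrees, and NP-hard once a sigmoid turns the regressor into a classifier. However, separately learned models seldom share a vtree, and hardness says little about what such a pair costs. Enumerating $m$ missing features takes $2^m$ steps. Exponential lower bounds are known for related circuits [6, 8, 9], but to our knowledge none determines the base of the exponential.

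In this work, we prove matching upper and lower bounds. Without a shared vtree, the exponent of enumeration can always be halved for regression and reduced by a quarter for classification. No nonnegative circuit does better, even with unlimited preprocessing.

Moreover, the two sources of hardness in [1] turn out to have the same price. Each additional vtree halves the saving over enumeration, and so does the sigmoid.

Lastly, we ask whether nonnegativity matters. It provably does for the covariance of two regressors that each have their own vtree. For a single regressor, extending our lower bound to arbitrary arithmetic would determine the exponent of matrix multiplication.

## 2 Expected predictions and their cost

Let $\mathbf X=\{X_1,\dots,X_m\}$ be Boolean features. We write $\mathbf x$ for a complete assignment and $\mathbf x_B$ for its restriction to $B\subseteq\mathbf X$. Given a distribution $p$, a predictor $f$ and a partial assignment $\mathbf x^o$, the expected prediction is $Z(\mathbf x^o)/p(\mathbf x^o)$, where

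$$Z(\mathbf x^o)=\sum_{\mathbf x\text{ extends }\mathbf x^o}p(\mathbf x)f(\mathbf x).$$

The denominator takes linear time for the models below, so the task is to compute $Z$.

The standard approach is to *compile* $p\cdot f$ into a probabilistic circuit, which returns any $Z(\mathbf x^o)$ in one pass. We take the size of the smallest such circuit as the cost.

We also consider a more permissive model. Let $\lambda_{i,a}$ be $0$ if $X_i$ is observed to equal $1-a$, and $1$ otherwise. A *subtraction-free program* is any sequence of binary additions and multiplications, starting from these indicators and nonnegative constants, that outputs $Z(\mathbf x^o)$ for every $\mathbf x^o$. It may depend arbitrarily on $p$ and $f$. For nonnegative parameters, this model includes the algorithm of [1], variable elimination, and restructuring followed by multiplication [4, 5].

## 3 Circuits with several vtrees

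**Circuits.** A circuit is a rooted acyclic graph of literals, binary AND gates, and OR gates whose input wires carry parameters. Its size is its number of edges. The *scope* of a gate is the set of variables below it, and the root has scope $\mathbf X$. All our circuits are *decomposable* (the inputs of an AND gate have disjoint scopes) and *smooth* (the inputs of an OR gate have equal scopes). A circuit is *structured* if its AND gates split their scopes according to one binary tree on $\mathbf X$, its vtree. A *parse tree* starts at the root and keeps one input of each OR gate and both inputs of each AND gate. Its leaves spell one complete assignment.

**Generative circuits.** The value of a circuit at $\mathbf x$ is the sum, over the parse trees spelling $\mathbf x$, of the product of their parameters. A *probabilistic circuit* (PC) has nonnegative parameters. A compiled PC need not be normalized, structured or deterministic.

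**Discriminative circuits.** A *regression circuit* (RC) has real parameters and is deterministic: no assignment satisfies two inputs of an OR gate. We assume that every $\mathbf x$ satisfies its root. Then $\mathbf x$ has exactly one parse tree, and the output $g(\mathbf x)$ is the *sum* of the parameters on it.

**Models.** An *$r$-vtree model* consists of a structured PC $p$ and structured RCs $g_1,\dots,g_r$, where $g_1$ shares its vtree with $p$. We write $s$ for its total size and $g=g_1+\dots+g_r$ for its score. We study the predictors

$$\prod\nolimits_{c=1}^r g_c^{k_c},\qquad \mathbb 1[g\ge0],\qquad \sigma(g)=\frac1{1+e^{-g}}.$$

The first gives the moments, and we put $k=\max_c k_c$. The case $r=1$ is the shared-vtree setting of [1]. The case $r=2$, $g_1=0$ is one PC and one RC with unrelated vtrees.

## 4 Matching upper and lower bounds

Our main result is the following pair of theorems.

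**Theorem 1.** *Fix $r\ge1$ and $\delta>0$. In every $r$-vtree model:*

*(a) $p\cdot\prod_c g_c^{k_c}$ has a circuit of size $(s(k+1))^{O(1)}\,2^{(1-2^{1-r}+\delta)m}$, which is a PC if the RC parameters are nonnegative.*

*(b) $p\cdot\mathbb 1[g\ge0]$ has a PC of size $s^{O(1)}\,2^{(1-2^{-r}+\delta)m}$. For every integer $b\ge1$, a PC of $b^2$ times this size computes $p\cdot\sigma(g)$ with relative error at most $2^{-b}$.*

*The circuits can be constructed within these bounds, up to polynomial factors, counting arithmetic, comparisons, rounding and exponentials as single steps.*

Fixing the observed features leaves a model over the missing ones. For a single query, $m$ may therefore be read as the number of missing features. The proof uses vtrees only to combine $p$ with $g_1$. Thus $g_2,\dots,g_r$ need not be structured, and neither need $p$ when $g_1=0$.

**Theorem 2.** *Fix $r\ge1$ and $\delta>0$. For infinitely many $m$ there are two $r$-vtree models of size $O(m)$, with $p$ deterministic and with $g_1=0$ if $r\ge2$, such that:*

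*(a) In the first, the RC parameters are $0$ or $1$. Every PC with the same support as $p\cdot g_2\cdots g_r$ has size at least $2^{(1-2^{1-r}-\delta)m}$.*

*(b) In the second, the RC parameters are $O(m)$-bit integers. Every PC that is pointwise within a factor $2^m$ of $p\cdot\mathbb 1[g\ge0]$, or of $p\cdot\sigma(g)$, has size at least $2^{(1-2^{-r}-\delta)m}$.*

*For the predictors $g_2\cdots g_r$ and $\mathbb 1[g\ge0]$, the same bounds hold for the length of every subtraction-free program.*

| | shared vtree | two vtrees | three vtrees | $r$ vtrees |
|---|---|---|---|---|
| Regression | $0$, as in [1] | $1/2$ | $3/4$ | $1-2^{1-r}$ |
| Classification | $1/2$ | $3/4$ | $7/8$ | $1-2^{-r}$ |

*Table 1: The infimum of all $\kappa$ for which PCs of size $\mathrm{poly}(s)\,2^{\kappa m}$ always suffice.*

We now describe the steps. All proofs are in the Appendix.

### 4.1 Computing expectations faster than enumeration

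Every decomposable circuit is a short sum of products over small blocks of variables. The additive output of an RC splits over the same blocks.

**Proposition 1.** *Let $0<\zeta<1$ and $m\ge2/\zeta$. Then $p(\mathbf x)$ is a sum of $s^{O(r/\zeta)}$ terms of the form*

$$\prod\nolimits_{c=1}^r\prod\nolimits_{B\in\mathcal P_c}a_B(\mathbf x_B),\qquad a_B\ge0,$$

*where each $\mathcal P_c$ partitions $\mathbf X$ into at most $3/\zeta$ blocks of size at most $\zeta m$. Each term also has tables $\psi_B$ such that $g_c(\mathbf x)=\sum_{B\in\mathcal P_c}\psi_B(\mathbf x_B)$ wherever the term is nonzero. These tables are nonnegative if the RC parameters are. Every table entry is computable in polynomial time.*

We treat blocks from different partitions as distinct, so every variable lies in exactly $r$ blocks. Coloring the blocks with $[K]=\{1,\dots,K\}$ gives each variable a color vector in $[K]^r$.

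**Proposition 2.** *If $\zeta<\delta^2/(r2^{K^r})$, the blocks can be colored so that, for every $E\subseteq[K]^r$, the fraction of variables with color vector in $E$ is within $\delta$ of $|E|/K^r$.*

For regression, we process the blocks color by color. After a fraction $t$ of the colors, a fraction of about $1-t^r-(1-t)^r\le1-2^{1-r}$ of the variables must be remembered.

For classification, we use two colors and enumerate the variables that see both. Two groups of about $2^{-r}m$ variables remain. They interact only through the score, so we can meet in the middle.

**Proposition 3.** *Let $L,R\subseteq\mathbf X$ be disjoint and nonempty, and put $M=2^{|L|}+2^{|R|}$. Let $a_L,a_R$ be nonnegative tables and $u_L,u_R$ real tables. Then*

$$a_L(\mathbf x_L)\,a_R(\mathbf x_R)\,\gamma\big(u_L(\mathbf x_L)+u_R(\mathbf x_R)\big)$$

*has a PC of size $O(mM)$ when $\gamma(t)=\mathbb 1[t\ge0]$. When $\gamma=\sigma$, a PC of size $O(mb^2M)$ achieves relative error at most $2^{-b}$.*

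### 4.2 The lower bound for regression circuits

The hard models place a random constraint on every block of $r$ random partitions. Fix $0<\delta\le1/2$ and a power of two $d$ with $d\ge r^3/\delta^2$ and $r\log_2(2d)\le\delta d$.

**Proposition 4.** *For every sufficiently large multiple $m$ of $d$, there are partitions $\mathcal P_1,\dots,\mathcal P_r$ of $\mathbf X$ into blocks of size $d$, and sets $C_B\subseteq\{0,1\}^B$, such that:*

*(i) Whenever a fraction $\alpha_c$ of the blocks of each $\mathcal P_c$ is marked, at most $(\alpha_1\cdots\alpha_r+\delta)m$ variables have all their blocks marked.*

*(ii) No $C_B$ contains a product $A\times A'$ over a bipartition of $B$ with $|A|,|A'|\ge2d$. No $C_B$ contains two points at Hamming distance one.*

*(iii) The set $Y_0=\{\mathbf x:\mathbf x_B\in C_B\text{ for all }B\}$ has at least $2^{(1-\delta)m}$ points.*

A *rectangle* is a nonempty product $S_1\times S_2\times S_3$ of sets of assignments over a partition of $\mathbf X$ into three parts, some possibly empty. A variable is *free* in its side $S_i$ if it is not constant on $S_i$.

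**Proposition 5.** *Let a PC of size $N$ have nonempty support $Y\subseteq Y_0$. Then $Y$ is a union of at most $N2^{3\delta m}$ rectangles. In each, every side has at most $(2^{-r}+\delta)m$ free variables, and the three sides together have at most $(2^{1-r}+3\delta)m$.*

This is the main step. The usual rectangle argument cuts a parse tree where the *scopes* are balanced [7]. We instead say that a side *owns* a block if it takes many values on it, and cut where ownership is balanced. By (ii), no block has two owners. By (i), few variables have all their blocks owned by one side.

The bound on the total number of free variables shows that the rectangles are small, which gives Theorem 2(a). The bound on each side is what we need for classifiers.

### 4.3 The lower bound for classifiers

We intersect $Y_0$ with a halfspace. Its weights are small enough that many points lie on the boundary, but large enough to separate almost all assignments within one side of a rectangle.

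**Proposition 6.** *Let $\ell=\lfloor(2^{-r}+\delta)m\rfloor$, $W=2^{\ell+\lceil\delta m\rceil}$ and $h=\lceil3/\delta\rceil$. There is $\mathbf w\in\{0,\dots,W-1\}^m$ such that $\mathbf w\cdot\mathbf x$ takes each value at most $2^h$ times on every subcube of dimension at most $\ell$.*

Each rectangle of Proposition 5 then contains only a constant number of boundary points.

A sigmoid never vanishes, so an argument about supports does not apply to it directly. The next proposition removes its tail from the circuit.

**Proposition 7.** *Let $C\le1$ be a PC of size $N$, let $Y\ne\emptyset$, and let $\alpha>0$. Suppose that $C\ge\alpha$ on $Y$ and $C<(\alpha/2N)^{N+1}$ outside $Y$. Then some PC of size at most $N$ has support $Y$.*

### 4.4 Programs that are not decomposable

A subtraction-free program only has to be correct on Boolean indicators. It may therefore multiply quantities that depend on the same feature. On our instances this does not help.

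**Proposition 8.** *Let $p\cdot f\ge0$ have a nonempty support with no two points at Hamming distance one. A subtraction-free program of length $N$ for $Z$ yields a PC of size $O(mN)$ with the same support as $p\cdot f$.*

## 5 Subtraction in action

Let $\omega$ be the exponent of matrix multiplication. The best bound we know of is $\omega\le9/4$ [21].

**Theorem 3.** *Fix $r\ge2$ and $\delta>0$. For $f=\prod_c g_c^{k_c}$, a program that may also subtract computes $Z$ in $(s(k+1))^{O(1)}2^{(\beta_r+\delta)m}$ steps, where*

$$\beta_r=1-3^{1-r}-(3-\omega)\frac{2^r-2}{3^r}.$$

Suppose an analyst wants the covariance of two regressors under a separately learned distribution. This requires $\mathbb E[g_2g_3]$ in a three-vtree model. By Theorem 2, subtraction-free programs need exponent $3/4$, whereas $\beta_3=(2+2\omega)/9\le13/18$. Subtraction thus gives an exponential speedup even when all model parameters are nonnegative. The same holds for every $r\ge4$, since then $1-\beta_r\ge\frac34(2/3)^r>2^{1-r}$.

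For a single regressor, $\beta_2=2\omega/9$, and the bound $9/4$ gives exactly the exponent $1/2$ of Table 1. Any improvement in matrix multiplication would make subtraction useful here too. Conversely, extending Theorem 2(a) with $r=2$ to programs that subtract would prove $\omega=9/4$.

## 6 Related Work

Hardness of expected predictions was established in [1, 2, 3], and Zhang et al. [5] identified special pairs of different vtrees that remain tractable. The closest unconditional results concern DNNFs, the logical circuits underlying PCs. Bova et al. [6] proved a $2^{\Omega(m)}$ bound using expanders. Capelli [8] proved an exponential blowup for conjoining four DNNFs, and Kahdian et al. [9] for conjoining two. De Colnet [10] proved a $2^{\Omega(\sqrt m)}$ bound for a threshold function. Our contribution is the exact exponent for several vtrees, with and without a threshold.

We take rectangle covers from [7], the focus on boundary points from [10], and the use of sets without large products from Gashkov and Sergeev [11]. Komarath et al. [12] proved tight monotone bounds for sums of products of tables whose entries are indeterminates. Here the tables are fixed and the circuit may depend on them, which is why we need ownership. Jukna [13] studied monotone programs that are correct only on Boolean inputs.

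Our algorithms combine classical tools: circuit decomposition [16, 17], meeting in the middle [18], local kernel expansions [19], and a three-way split followed by matrix multiplication [20]. Nagao et al. [14] obtained exponent $1-4^{-r-1}$ for satisfiability of syntactic read-$r$ branching programs. A halving of the exponent analogous to our case $r=2$ appears in the treewidth-based bounds for graph tensors of Brand et al. [15].

## 7 Conclusion

We determined the worst-case cost of compiling expected predictions when the hypotheses of [1] are dropped, separately or together. The results are asymptotic, and the polynomial factors grow quickly as $\delta$ shrinks. The lower bounds concern nonnegative computation and do not restrict additive estimation by sampling. It remains open whether subtraction improves on $2^{m/2}$ or $2^{3m/4}$ for two vtrees.

## Appendix A: Proofs

It suffices to prove each theorem for small $\delta$, with a constant multiple of $\delta$ in the exponent. Gates with empty scope are constants, which we absorb into parameters.

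### A.1 Proofs of Propositions 1, 2 and 3

**Proposition 1.** We allow parameters that are finite formal sums $\sum a\,z^u$ with $a\ge0$ and $u\in\mathbb R$. Replacing each RC parameter $\phi$ by $z^\phi$ gives a circuit for $z^{g_c}$. Put $H_c=z^{g_c}$ for $c\ge2$, and $H_1=p\,z^{g_1}$. Two circuits on one vtree have a product circuit whose size is at most a constant times the product of their sizes [4]. That construction uses only distributivity and commutativity, so it applies here. Hence every $H_c$ has a circuit of size at most $S=O(s^2)$.

Consider a circuit $H$ of size at most $S$ with scope $U$, where $|U|>\zeta m$. Call a gate *large* if its scope has more than $2|U|/3$ variables. In a parse tree, the large gates form a path from the root. This path ends at a *terminal* gate, meaning a large AND gate $v$ with no large input. Let $u(v)$ be an input of $v$ with the larger scope. That scope has more than $|U|/3$ and at most $2|U|/3$ variables.

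Grouping the parse trees by their terminal gate gives

$$H=\sum\nolimits_v H_{u(v)}\cdot H^v.$$

Here $H_{u(v)}$ is the subcircuit at $u(v)$. To obtain $H^v$, replace $v$ by its other input, set every other terminal gate to zero, and propagate the zeros. Every surviving large gate is an ancestor of $v$ and loses exactly the scope of $u(v)$. The other gates are unchanged. So $H^v$ is a smooth, decomposable circuit of size at most $S$ on the remaining variables.

Recurse on both factors until all scopes have size at most $\zeta m$. The final scopes have more than $\zeta m/3$ variables, so each product has at most $3/\zeta$ factors. By induction, a scope of size $n>\zeta m/3$ yields at most $S^{3n/(\zeta m)-1}$ products. Discard those that vanish identically.

Each $H_c(\mathbf x)$ is zero or a single monomial, and nothing cancels. Since the factors of a product have disjoint scopes, every value of every remaining factor is also zero or a monomial. Write it as $a_B(\mathbf x_B)z^{\psi_B(\mathbf x_B)}$, with $\psi_B=0$ where $a_B=0$. We compute $a_B$ by setting $z=1$, and $\psi_B$ by adding the exponents on any parse tree of nonzero weight. Wherever a product is nonzero, its exponent equals $g_c(\mathbf x)$. Multiplying the $r$ expansions at $z=1$ proves the claim. ∎

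**Proposition 2.** Color the blocks independently and uniformly. Each color vector is uniform, and variables sharing no block have independent vectors. A variable shares a block with at most $r\zeta m$ variables. For fixed $E$, the fraction in question therefore has variance at most $r\zeta$. By Chebyshev's inequality and a union bound, some $E$ fails with probability at most $2^{K^r}r\zeta/\delta^2<1$. The number of blocks is constant, so exhaustive search finds a good coloring. ∎

**Proposition 3.** Create a gate computing $a_L(\mathbf y)\mathbb 1[\mathbf x_L=\mathbf y]$ for each $\mathbf y$, and likewise for $R$. This takes $O(mM)$ edges. Sort the right gates by score and form their suffix sums. For the step function, multiply each left gate by the appropriate suffix sum and add the results.

For the sigmoid, consider scores $u,u'$ and put $I=\lfloor u\rfloor$, $J=\lfloor u'\rfloor$. If $I+J\ge b$, replace $\sigma(u+u')$ by $1$. If $I+J\le-b-2$, replace it by $e^ue^{u'}$. Both replacements have relative error at most $e^{-b}$. For each left gate, these two cases form a suffix and a prefix of the sorted right gates. Weighted running sums handle them with $O(M)$ edges.

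In the remaining cases, put $t=e^{-I-J}$, $\xi=e^{I-u}$ and $\xi'=e^{J-u'}$, so that $\xi,\xi'\in(1/e,1]$. Then

$$\sigma(u+u')=\frac1{1+t\xi\xi'}=\frac1{1+t}\sum_{j\ge0}\rho^j,\qquad \rho=\frac t{1+t}\big((1-\xi)+\xi(1-\xi')\big).$$

We have $0\le\rho\le1-e^{-2}$ and $(1-e^{-2})^5<1/2$. Keeping $5b$ terms thus gives relative error at most $2^{-b}$. Collecting powers of $1-\xi'$ writes the truncated sum as $\sum_{j<5b}F_j(\xi)(1-\xi')^j$ with all $F_j(\xi)\ge0$.

For fixed $(I,J)$, each summand is a weighted sum of the left gates with floor $I$ times a weighted sum of the right gates with floor $J$. Each gate takes part in at most $2b+1$ such pairs $(I,J)$. This needs $O(b^2M)$ edges in total. ∎

### A.2 Proof of Theorem 1

Choose $\zeta$ as in Proposition 2 for the value of $K$ below. If $m<2/\zeta$, enumerate all assignments. Otherwise apply Proposition 1. There are polynomially many terms, so it suffices to compile each one.

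**(a)** Expand $\prod_c(\sum_B\psi_B)^{k_c}$ into at most $(k+1)^{3r/\zeta}$ products, and absorb their factors into the tables $a_B$. It remains to compile one product $\prod_Ba_B$.

Color the blocks with $K\ge r/\delta$ colors. For a variable, let $\mathrm{lo}$ and $\mathrm{hi}$ be the smallest and largest colors of its blocks. For each $j$ and each assignment $\mathbf y$ to the variables with $\mathrm{lo}\le j<\mathrm{hi}$, we build a gate $G_j[\mathbf y]$. Its scope is $\{\mathrm{hi}\le j\}$, and it computes the product of the tables of color at most $j$, with $\mathbf y$ substituted. Starting from $G_0=1$,

$$G_j[\mathbf y]=\sum_{\mathbf y'}\Big(\prod_{B\text{ of color }j}a_B(\mathbf y,\mathbf y')\Big)\,\mathbb 1[\mathbf x_{\{\mathrm{hi}=j\}}=\mathbf y']\;G_{j-1}[\mathbf y,\mathbf y'].\tag{1}$$

Here $\mathbf y'$ ranges over the assignments to $\{\mathrm{hi}=j\}$, and arguments are restricted to the relevant variables. The resulting circuit is smooth and decomposable.

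Step $j$ uses $O(m)$ edges per assignment to the variables with $\mathrm{lo}\le j\le\mathrm{hi}$. By Proposition 2 and convexity, the fraction of these variables is at most

$$1-\Big(\frac{j-1}K\Big)^r-\Big(\frac{K-j}K\Big)^r+\delta\;\le\;1-2^{1-r}\Big(1-\frac1K\Big)^r+\delta\;\le\;1-2^{1-r}+2\delta.\tag{2}$$

**(b)** Take $K=2$. Let $L$ and $R$ be the variables with color vectors $(1,\dots,1)$ and $(2,\dots,2)$. Each set has at least $(2^{-r}-\delta)m$ variables, and no block meets both. After fixing the other variables, the term multiplied by $\gamma(g)$ has the form in Proposition 3. Multiply its circuit by the indicator of the fixed assignment, and sum over all such assignments. Up to a factor $O(m)$, or $O(mb^2)$ for the sigmoid, the size is

$$2^{m-|L|-|R|}\big(2^{|L|}+2^{|R|}\big)\le2\cdot2^{(1-2^{-r}+\delta)m}.$$

All terms are nonnegative, so summing them preserves the relative error. ∎

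### A.3 Proofs of Propositions 4 and 5

**Proposition 4.** Cut $r$ independent random orderings of $\mathbf X$ into consecutive blocks. Fix the positions of the marked blocks. Let $U_c$ be the set of variables whose first $c$ blocks are marked, with $U_0=\mathbf X$. The marked blocks of $\mathcal P_c$ cover a uniformly random set of size $\alpha_cm$, independent of $U_{c-1}$. Hoeffding's inequality for sampling without replacement [22] gives

$$\Pr\big[\,|U_c|>\alpha_c|U_{c-1}|+\delta m/r\,\big]\le e^{-2\delta^2m/r^2}.$$

There are $2^{rm/d}\le2^{\delta^2m/r^2}$ markings. With probability $1-o(1)$, none of these events occurs for any marking and any $c$. Iterating over $c$ gives (i).

Next, include each point of $\{0,1\}^d$ in a set $C$ independently with probability $1/2$. There are at most $2^d\cdot2^{2d^2}$ products with two sides of size $2d$. Each lies in $C$ with probability $2^{-4d^2}$, so $C$ contains one with probability less than $1/2$. Also $|C|\ge2^{d-1}$ with probability at least $1/2$. Fix a set $C$ that is this large and contains no such product, and keep its larger parity class. This set has density at least $1/4$, and all its translates satisfy (ii).

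Let the $C_B$ be independent uniform translates of this set. Then $\mathbb E|Y_0|\ge2^m4^{-rm/d}\ge2^{(1-\delta)m}$, so some choice satisfies (iii). ∎

**Proposition 5.** Let $S$ be a set of assignments to $U\subseteq\mathbf X$. Say that $S$ *owns* a block $B$ if it has at least $2d$ distinct restrictions to $B\cap U$. Let $\mu(S)$ be the fraction of all $rm/d$ blocks that $S$ owns.

Two sides of a rectangle inside $Y_0$ cannot own the same block. Otherwise, fixing an element of the third side would give a product forbidden by (ii). Every such rectangle therefore satisfies

$$\mu(S_1)+\mu(S_2)+\mu(S_3)\le1.\tag{3}$$

*Balancing ownership.* Delete the wires with parameter zero and the gates that lie in no parse tree. For a gate $v$, let $\mathrm{In}(v)$ be the support of its subcircuit. Let $\mathrm{Out}(v)$ consist of the assignments spelled by parse trees through $v$, restricted to the variables outside its scope. Exchanging subtrees at $v$ shows that $\mathrm{In}(v)\times\mathrm{Out}(v)\subseteq Y$.

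Call $v$ *heavy* if $\mu(\mathrm{In}(v))>1/2$. For such a gate, (3) gives $\mu(\mathrm{Out}(v))<1/2$. No leaf is heavy.

If the root is not heavy, use $Y$ itself as a rectangle with one nontrivial side. Otherwise, every parse tree contains a heavy gate $v$ none of whose inputs in that tree is heavy. There are two cases:

- If $v$ is an AND gate with inputs $u,u'$, use $\mathrm{In}(u)\times\mathrm{In}(u')\times\mathrm{Out}(v)$.
- If $v$ is an OR gate with chosen input $u$, use $\mathrm{In}(u)\times\mathrm{Out}(v)$.

The rectangle lies in $Y$, contains the assignment spelled by the tree, and is determined by one AND gate or one OR wire. So $Y$ is a union of at most $N$ rectangles whose sides all have $\mu\le1/2$.

*Fixing the blocks that are not owned.* Partition each side $S$ according to its restrictions to all the blocks it does not own. This gives at most $(2d)^{rm/d}\le2^{\delta m}$ classes per side, hence at most $N2^{3\delta m}$ rectangles.

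A variable can be free in a class only if $S$ owns all $r$ of its blocks. Suppose $S$ owns a fraction $\alpha_c$ of $\mathcal P_c$, so that $\mu(S)$ is the mean of the $\alpha_c$. By (i) and the AM–GM inequality, the class has at most

$$(\alpha_1\cdots\alpha_r+\delta)m\le(\mu(S)^r+\delta)m$$

free variables. Since $\mu(S)\le1/2$, we have both $\mu(S)^r\le2^{-r}$ and $\mu(S)^r\le2^{1-r}\mu(S)$. The first gives the bound on each side. The second, with (3), gives the bound on the total. ∎

### A.4 Proofs of Propositions 6, 7 and 8

**Proposition 6.** Choose $\mathbf w$ uniformly. For $h+1$ affinely independent points, equality of their scores is a linear system of rank $h$ in $\mathbf w$. It holds with probability at most $W^{-h}$. There are at most $3^m$ subcubes, and one of dimension at most $\ell$ contains at most $2^{\ell(h+1)}$ such tuples. The probability that any of these tuples has equal scores is at most

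$$3^m2^{\ell(h+1)}W^{-h}\le3^m2^\ell2^{-\delta mh}\le(3/4)^m<1.$$

So for some $\mathbf w$, every level set in every such subcube has affine dimension below $h$. It then projects injectively onto fewer than $h$ coordinates, and has at most $2^h$ points. ∎

**Proposition 7.** Remove the gates that vanish identically. Let $M_v$ be the maximum value of gate $v$. On a wire from $u$ into an OR gate $v$, replace the parameter $\theta$ by $\theta M_u/M_v$. Maxima equal $1$ at leaves and, by decomposability, multiply at AND gates. Each gate $v$ now computes its old value divided by $M_v$. Call this function $\bar C_v$, and write $\bar C$ at the root. The old maximum of the root lies in $[\alpha,1]$.

The parse trees that spell $\mathbf x$ and pass through $v$ have total weight $\bar C_v(\mathbf x)D_v(\mathbf x)$, where $D_v$ depends only on the variables outside the scope of $v$. This total is at most $1$ for every $\mathbf x$, and $\bar C_v$ attains $1$. Hence $D_v\le1$. The parse trees that use a wire from $u$ to $v$ with new parameter $\theta$ therefore contribute $\theta\bar C_uD_v\le\theta$.

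Delete every OR wire whose new parameter is below $\eta=\alpha/2N$. Each value of $\bar C$ drops by at most $N\eta=\alpha/2$, so all points of $Y$ stay in the support. Conversely, a surviving parse tree has weight at least $\eta^N$. The point it spells satisfies $C(\mathbf x)\ge\alpha\eta^N\ge\eta^{N+1}$, and so lies in $Y$. ∎

**Proposition 8.** Eliminate the gates that compute zero or do not feed the output. Expand every gate as a polynomial in the indicators, and regard each monomial as a set of literals. Call it *consistent* if it does not contain both literals of any variable.

A consistent output monomial that omitted a variable would make $p\cdot f$ positive at two adjacent points. So every consistent output monomial is a complete assignment. Observing all features shows that those equal to $\mathbf x$ have total coefficient $p(\mathbf x)f(\mathbf x)$. Observing none shows that all coefficients sum to $\sum_{\mathbf x}p(\mathbf x)f(\mathbf x)$. Hence there are no inconsistent output monomials, and the output monomials are exactly the points of the support.

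For each gate $v$ there is a fixed set of literals whose union with any monomial of $v$ is an output monomial. To find it, follow a path to the output and take one monomial from the other operand of each multiplication. Let $T(v)$ be the set of variables that occur with both signs among the monomials of $v$. Such a variable cannot occur in the fixed set, so it occurs in *every* monomial of $v$.

We build a PC gate with scope $T(v)$ whose support consists of the monomials of $v$ restricted to $T(v)$. Inputs of the program have $T(v)=\emptyset$.

- If $v=u\cdot u'$, no variable has opposite signs in $u$ and $u'$. So $T(v)$ is the disjoint union of $T(u)$ and $T(u')$, and an AND gate suffices.
- If $v$ is a sum and $u$ is one of its operands, each variable of $T(v)\setminus T(u)$ occurs with one fixed sign in all monomials of $u$. Conjoin these literals with the gate built for $u$, and take the OR over both operands.

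At the output, conjoin the fixed literals of the remaining variables in the same way. Each step adds $O(m)$ edges. ∎

### A.5 Proof of Theorem 2

Take the partitions and constraints of Proposition 4. For each $c$, choose a vtree in which every block of $\mathcal P_c$ is a subtree. Any function of one block has an RC of constant size, namely an OR over its $2^d$ assignments with the function values as parameters. Conjoining these along the vtree gives an RC of size $O(m)$ for any sum of block functions.

Let $p$ be the product of the uniform distributions on the sets $C_B$ with $B\in\mathcal P_1$. In the same way, it has a deterministic PC of size $O(m)$ on the first vtree. It takes a constant value $p_0$ on its support.

**(a)** Let $g_1=0$. For $c\ge2$, let $g_c$ indicate that all constraints of $\mathcal P_c$ hold. At each vtree node at or above the blocks, keep one gate for "all constraints below hold" and one for its complement. Above the blocks, the first is a single conjunction, and the second is the deterministic OR of the other three combinations. Give the two top gates parameters $1$ and $0$, and set all other parameters to $0$. This is an RC of size $O(m)$.

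The support of $p\cdot g_2\cdots g_r$ is $Y_0$. If a PC of size $N$ has this support, Propositions 4 and 5 give

$$2^{(1-\delta)m}\le|Y_0|\le N\,2^{3\delta m}\,2^{(2^{1-r}+3\delta)m}.$$

Thus $N\ge2^{(1-2^{1-r}-7\delta)m}$.

**(b)** Take $\mathbf w$ from Proposition 6, and let $T$ be the most frequent value of $\mathbf w\cdot\mathbf x$ on $Y_0$. Put

$$Y=\{\mathbf x\in Y_0:\mathbf w\cdot\mathbf x\ge T\}.$$

At least $2^{(1-\delta)m}/(mW)$ points of $Y$ satisfy $\mathbf w\cdot\mathbf x=T$.

Let a PC of size $N$ have support $Y$, and consider a rectangle from Proposition 5. The rectangle lies in $Y$, so any of its points with $\mathbf w\cdot\mathbf x=T$ minimizes $\mathbf w\cdot\mathbf x$ over it. That point therefore minimizes the partial sum on each side. Each side, padded with zeros, lies in a subcube of dimension at most $\ell$, and so has at most $2^h$ minimizers. The rectangle thus contains at most $2^{3h}$ points with $\mathbf w\cdot\mathbf x=T$. Since $W\le2\cdot2^{(2^{-r}+2\delta)m}$, for large $m$ we get

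$$N\ge\frac{2^{(1-\delta)m}}{mW\,2^{3\delta m}\,2^{3h}}\ge2^{(1-2^{-r}-7\delta)m}.\tag{4}$$

Now let $\nu_c(\mathbf x)$ count the violated constraints of $\mathcal P_c$, and define

$$g(\mathbf x)=4^m\Big(\mathbf w\cdot\mathbf x-T+\tfrac12-mW\sum\nolimits_{c\ge2}\nu_c(\mathbf x)\Big).$$

Assign the term containing $\nu_c$ to $g_c$, and the affine part to $g_r$. Each $g_c$ is a sum of block functions with $O(m)$-bit integer values. On $Y$ we have $g\ge4^m/2$, and on the rest of the support of $p$ we have $g\le-4^m/2$. Any PC within a finite factor of $p\cdot\mathbb 1[g\ge0]$ thus has support $Y$, and (4) applies.

Suppose instead that a PC of size $N$ is within a factor $2^m$ of $p\cdot\sigma(g)$. We may assume $N\le2^m$. Divide its values by $2^mp_0$, which only rescales parameters. The result is at most $1$ everywhere and at least $\alpha=2^{-2m-1}$ on $Y$. Outside $Y$, for large $m$, it is at most

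$$e^{-4^m/2}<2^{-(3m+2)(2^m+1)}\le(\alpha/2N)^{N+1}.$$

Proposition 7 gives a PC of size at most $N$ with support $Y$, so (4) applies again.

Finally, by Proposition 4(ii), no two points of $Y_0$ are adjacent. Proposition 8 transfers the bounds for the supports $Y_0$ and $Y$ to subtraction-free programs, at the cost of a factor $O(m)$. ∎

### A.6 Proof of Theorem 3

As in A.2, it suffices to sum one product of tables over all assignments. Multiply the evidence indicator of each variable into the table of its block in $\mathcal P_1$. Color the blocks by Proposition 2, with $K\ge r/\delta$ divisible by three, and split the colors into three equal groups.

Up to an error $\delta$, the fraction of variables that see exactly a given two groups is $q=(2^r-2)/3^r$. The fraction that see all three is $t=1-3^{1-r}-3q$, again up to $\delta$.

For each group, put its colors first and run $K/3$ steps of (1), with the indicator in (1) replaced by $1$. This multiplies the tables of the group and sums out the variables that see no other group. The function $1-y^r-(1-y)^r$ increases on $[0,1/2]$. So for $j\le K/3$, the left side of (2) is at most

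$$1-3^{-r}-(2/3)^r+2\delta=t+2q+2\delta.$$

Three tables remain. For each assignment to the variables that see all three groups, the remaining sum is the trace of a product of three matrices with dimensions at most $2^{(q+\delta)m}$. Computing all these traces takes $O\big(2^{(t+\omega q+O(\delta))m}\big)$ operations. Since $\omega\ge2$, this also bounds the first stage up to polynomial factors. Finally, $t+\omega q=\beta_r$. ∎
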